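# Probabilistic Regression Trees Forget Their Partition

Claude

*Autonomous unpublished manuscript*

## Abstract

A Probabilistic Regression (PR) tree smooths the indicators of its leaves with a fixed kernel and fits their weights by least squares. We ask how much of the partition survives this smoothing. For the Gaussian kernel in dimension $p\ge2$, asymptotically only the number $K$ of leaves survives. Let $m=(p!K)^{1/p}$. Up to an error $m^{-cm}$, the function space of the tree contains the polynomials of total degree $(1-\epsilon)m$ and is contained in those of total degree $(1+\epsilon)m$. This holds simultaneously for all trees with midpoint thresholds, small and adequately filled leaves, and regular use of every variable, however the splits are selected. All these trees, and all their averages, therefore reproduce polynomial regression. We deduce their exact first-order in-sample error and the size, on a logarithmic scale, of the smallest singular value of their design matrix.

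## 1 Introduction

A standard regression tree owes its behavior to its partition. This is why one searches for good splits, interprets the selected variables, and averages different trees. The PR trees of Alkhoury et al. [1] keep the search but replace each leaf indicator by its convolution with a density. The theory in [1] holds the scale of this density fixed while the leaves shrink, so the basis functions overlap more and more. Do two different partitions then still define different models?

We show that, for Gaussian smoothing and a broad class of partitions, they do not. We make three contributions: (1) we identify the function space of a large PR tree with a polynomial space, through two approximate inclusions whose degrees match to first order; (2) we show that neither searching over splits nor averaging trees changes the fit to first order; (3) we prove that the normal equations are invertible at every fixed noise scale, and determine how close to singular they are.

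Section 2 reviews earlier work. Section 3 states the main result and Section 4 its statistical consequences. Section 5 concludes. Complete proofs are in the Supplementary Material.

## 2 Related Work

Consistency is studied for PR trees in [1] and for their ensembles in [2]. These works give no optimal rates and do not compare partitions. Linero and Yang [12] obtain near-minimax rates for Bayesian sums of soft trees with adaptive bandwidths. For standard trees, averaging random partitions can improve the order of the bias [3].

Closest to our result is the *flat limit* of kernel methods. When the centers are fixed and the bandwidth tends to infinity, Gaussian interpolation tends to polynomial interpolation [10], in the space constructed by de Boor and Ron [6, 15]. Barthelmé et al. [4, 5] extend this to kernel spectra and Gaussian process regression. We borrow from this literature the expansion of the Gaussian kernel in moments. Our regime is the opposite one: the bandwidth is fixed and the dimension of the model grows. Generic non-vanishing of determinants then no longer suffices. We need quantitative bounds, for boxes that share their sides, uniformly over exponentially many data-dependent partitions.

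Other work shows that exponential sums in one variable [11], or smooth networks with specially chosen parameters [13], achieve polynomial approximation rates. Recovering a multivariate polynomial from its integrals on cells has been studied for specially selected cells [8]. We know of no earlier two-sided identification of the model space at fixed bandwidth in several variables.

Our proofs adapt four familiar devices: generalized Wronskians, the linearization behind Terracini's lemma, the distinction between sparse and spread vectors [14], and the determinant potential used for linear bandits [16].

## 3 The Function Space of a PR Tree

**Model** Fix $p\ge2$ and $\boldsymbol\sigma\in(0,\infty)^p$. The inputs $\mathbf X^{(1)},\dots,\mathbf X^{(n)}$ are i.i.d. on $[0,1]^p$, with density at most $C_X$. Put $w(\mathbf x)=\exp(-\sum_jx_j^2/2\sigma_j^2)$ and $c_\sigma=1/\int w$. A tree $\mathcal T$ partitions $\mathbb R^p$ into boxes $\mathcal R_1,\dots,\mathcal R_K$, and its PR predictors are
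$$T(\mathbf x)=\sum_{k=1}^K\gamma_k\Psi(\mathbf x;\mathcal R_k),\qquad \Psi(\mathbf x;\mathcal R)=c_\sigma\int_{\mathcal R}w(\mathbf u-\mathbf x)\,d\mathbf u .$$
They form a space $\mathcal V_{\mathcal T}$. Let $\mathcal P_d$ be the polynomials of total degree at most $d$, and $\|\cdot\|_\infty$ the supremum norm on $[0,1]^p$. We assume $n^a\le K=K_n\le n$ for a fixed $a>0$ and set
$$m=(p!\,K)^{1/p},\qquad\text{so that }\dim\mathcal P_m\sim K.$$

**Admissible trees** Fix $c_0>0$, an integer $L\ge p$ and a sequence $h_n\to0$. A tree with $K$ leaves is *admissible* if:

- **(A1)** each threshold is the midpoint, in the split variable, of two observations of the cell being split;
- **(A2)** each leaf holds at least $c_0n/K$ observations, and $\operatorname{diam}(\mathcal R_k\cap[0,1]^p)\le h_n$;
- **(A3)** any $L$ consecutive splits on a branch use all $p$ variables.

Condition (A1) is the threshold rule of [1]. Condition (A2) corresponds to its stopping rule and diameter assumption, and $h_n$ may decrease arbitrarily slowly. Condition (A3) is additional. Cyclic median trees qualify when the density is bounded below. Nothing is assumed about how the splits use the responses, so the greedy algorithm of [1] is covered whenever its output satisfies (A2) and (A3).

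**Main result** Below, *with high probability* (w.h.p.) means with probability tending to one. The first estimate recovers the weights from the prediction.

**Proposition 1.** *For each $\epsilon\in(0,1)$, w.h.p., every admissible tree and every weight vector satisfy*
$$\max_k|\gamma_k|\le m^{(1+\epsilon)m}\|T\|_\infty .$$

The second recovers a polynomial from its integrals on the leaves, with almost no oversampling.

**Proposition 2.** *For each $\epsilon\in(0,1)$, w.h.p., every admissible tree and every $q\in\mathcal P_{(1-\epsilon)m}$ satisfy*
$$\|q\|_\infty\le m^{\epsilon m}\max_{k:\,\mathcal R_k\text{ bounded}}\Big|\int_{\mathcal R_k}qw\Big| .$$

Together they determine the model space.

**Theorem 1.** *For each $\epsilon\in(0,1)$ there is $c>0$ such that, w.h.p., simultaneously for all admissible trees:*

*(i) every $q\in\mathcal P_{(1-\epsilon)m}$ is within uniform distance $m^{-cm}\|q\|_\infty$ of $\mathcal V_{\mathcal T}$;*

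*(ii) every $T\in\mathcal V_{\mathcal T}$ is within uniform distance $m^{-cm}\|T\|_\infty$ of $\mathcal P_{(1+\epsilon)m}$.*

The space $\mathcal P_m$ does not depend on the thresholds, on the share of splits given to each variable, or on $\boldsymbol\sigma$. It is rotation invariant, so even the axes disappear.

**Illustration** Take $p=2$ and uniform inputs. Cut the square into $\sqrt K$ vertical strips, and each strip into $\sqrt K$ pieces. On a horizontal line, $\mathcal V_{\mathcal T}$ has dimension at most $\sqrt K$, whereas (i) requires at least $(1-\epsilon)\sqrt{2K}$. So (A3) cannot be dropped. An exact square grid built by alternating splits fails for the same reason, so (A1) cannot be dropped either. The slight irregularity of midpoints is enough to change the model space.

## 4 Statistical Consequences

Assume that $Y-f(\mathbf X)$ is $\mathcal N(0,\tilde\sigma^2)$, with $\tilde\sigma>0$, and independent of $\mathbf X$. Let $\hat T_{\mathcal T}$ and $\hat q$ be the least-squares fits in $\mathcal V_{\mathcal T}$ and $\mathcal P_m$. Write $\|\cdot\|_n$ for the empirical $L^2$ norm.

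**Corollary 1.** *Let $K=o(n)$ and $f\in H^s([0,1]^p)$ for some $s>0$. Then*
$$\max_{\mathcal T\text{ admissible}}\|\hat T_{\mathcal T}-\hat q\|_n^2=o_P\big(K/n+K^{-2s/p}\big).\tag{1}$$
*If also $K\gtrsim n^{p/(2s+p)}$, then uniformly over all convex combinations $\hat T$ of the fits $\hat T_{\mathcal T}$,*
$$\|\hat T-f\|_n^2=(1+o_P(1))\,\tilde\sigma^2K/n.\tag{2}$$
*If the density is bounded below and $K^2\log n=o(n)$, then (1) also holds in $L^2(\mathbb P_{\mathbf X})$.*

**Search and averaging** With $K\asymp n^{p/(2s+p)}$, every admissible tree attains the minimax order $n^{-2s/(2s+p)}$ in sample, whatever $s$. The usual logarithmic price for searching over partitions is absent. The best tree, the worst tree and any forest fitted on the same sample share the constant in (2).

**Invertibility** Let $\mathbf P=(\Psi(\mathbf X^{(i)};\mathcal R_k))_{i,k}$. The invertibility condition for $\mathbf P^T\mathbf P$ in [1, Theorem B.1] asks that $\boldsymbol\sigma$ be small relative to the leaves, which eventually fails at fixed $\boldsymbol\sigma$.

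**Corollary 2.** *Let $K=o(n)$. W.h.p., $\mathbf P^T\mathbf P$ is invertible for all admissible trees. Uniformly over them, the smallest singular value of $\mathbf P$ is $m^{-(1+o_P(1))m}$.*

## 5 Conclusion

At fixed Gaussian scale, a large admissible PR tree is a polynomial regression whose degree is set by the number of leaves. The result is asymptotic and concerns exact least squares. It does not describe the small trees tested in [1], or a numerically truncated pseudo-inverse. It also leaves open whether unconstrained greedy growth satisfies (A2) and (A3).

## Broader Impact

The results suggest caution in reading the splits of a large PR tree as an explanation of its predictions.

## References

[1] S. Alkhoury, E. Devijver, M. Clausel, M. Tami, E. Gaussier, G. Oppenheim. Smooth and consistent probabilistic regression trees. *NeurIPS*, 2020.

[2] S. Alkhoury, M. Clausel, E. Devijver, E. Gaussier, A. Seiller. Ensembles of probabilistic regression trees. arXiv:2406.14033.

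[3] S. Arlot, R. Genuer. Analysis of purely random forests bias. arXiv:1407.3939.

[4] S. Barthelmé, P.-O. Amblard, N. Tremblay, K. Usevich. Gaussian process regression in the flat limit. arXiv:2201.01074.

[5] S. Barthelmé, K. Usevich. Spectral properties of kernel matrices in the flat limit. arXiv:1910.14067.

[6] C. de Boor, A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 1990.

[7] Yu. Brudnyi, M. Ganzburg. On an extremal problem for polynomials in $n$ variables. *Math. USSR Izv.*, 1973.

[8] L. Bruni Bruno, F. Dell'Accio, W. Erb, F. Nudo. Bivariate polynomial histopolation techniques on Padua, Fekete and Leja triangles. arXiv:2506.03025.

[9] A. Cohen, M. Davenport, D. Leviatan. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 2013.

[10] T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.*, 2002.

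[11] M. von Golitschek. Linear approximation by exponential sums on finite intervals. *Bull. AMS*, 1975.

[12] A. Linero, Y. Yang. Bayesian regression tree ensembles that adapt to smoothness and sparsity. *JRSS B*, 2018.

[13] H. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.*, 1996.

[14] M. Rudelson, R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

[15] R. Schaback. Multivariate interpolation by polynomials and radial basis functions. *Constr. Approx.*, 2005.

[16] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

---

# Supplementary Material

## A Notation and preliminaries

We take $n$ large and omit harmless integer parts. Divide $[0,1]^p$ into *cubes* of a fixed small side $h$, which is chosen last in each proof. Constants $C$ may depend on the fixed parameters and tolerances, but **not on $n$, the tree, or $h$**.

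For $F\in\mathcal P_d$, let $\|F\|$ be its $L^2([0,1]^p)$ norm. Its derivatives of fixed order are at most $Cd^C\|F\|$ on $[0,1]^p$ (Markov–Nikolskii). The absolute values of its coefficients sum to at most $C^d\|F\|$. We also use the Remez inequality [7]: for measurable $U\subset[0,1]^p$,
$$\|F\|_\infty\le(4p/|U|)^d\sup_U|F|.$$

### A.1 Names and union bounds

The *name* of a threshold consists of its variable and its two observation indices. In a given tree we identify names with splits, and write $R_v$ for the cell split by $v$. A cell is described by its $2p$ *sides*, which are names or $\pm\infty$. A *corner* $z$ is a $p$-tuple of names, one per variable. Giving the names arbitrary values $t$ in $[0,1]$ turns $z$ into a point $z(t)$.

W.h.p., every cube holds at most $2C_Xh^pn$ observations. Also w.h.p., the true values are *separated*: distinct names of one variable differ by at least $n^{-5}$. Indeed, there are $O(n^4)$ differences, each of bounded density. We consider only samples with these two properties.

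**Lemma A.1.** *Any $k$ names that can occur together in an admissible tree have true values with joint density at most $(2C_X)^k$.*

*Proof.* View each name as an edge joining its two observations. Suppose there is a cycle, and let $v$ be its edge of least depth. Its endpoints lie in different children of $R_v$, so another edge of the cycle has exactly one endpoint in the left child. That edge must be a strict ancestor of $v$, a contradiction.

The graph is therefore a forest. Reveal its observations outward from the roots. Each edge brings a new observation, so its value has conditional density at most $2C_X$. ∎

Let $\ell\ge\log n$. There are at most $n^{C\ell}$ configurations made of $O(\ell)$ cells and names from one tree, each labeled from a set of size $n^{O(1)}$. Call a set of values $t$ *negligible* if its Lebesgue measure is at most $n^{-A\ell}$, for a sufficiently large constant $A$. By Lemma A.1, a property that fails only on a negligible set for each configuration holds w.h.p. for all configurations at once.

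### A.2 Geometry of the cells

The *pivot* of a cell of depth at least $L$ is the corner formed by the most recent split in each variable. By (A3), it uses only the last $L$ splits. A name is among the last $L$ splits of at most $2^{L+1}$ cells.

A cell is *large* if its intersection with $[0,1]^p$ has an edge longer than $h$, and *small* otherwise. Assign each maximal small cell, with all its descendants, to a cube that it meets.

**Lemma A.2.** *There are $o(K)$ large cells. Each cube is assigned at most $Ch^pK$ cells, and at most $ChK$ cells are unbounded.*

*Proof.* A large cell contains at least $h/h_n$ leaves. So there are at most $Kh_n/h$ minimal large cells, and fewer cells with two large children. Among $L$ consecutive large cells on a branch, all are long in a direction in which the last is long. One of them is split in another direction, and thus has two large children. This proves the first claim.

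The cells assigned to a cube lie, within $[0,1]^p$, in the concentric cube of side $3h$. So (A2) gives the second claim. Unbounded small cells are assigned to the $O(h^{1-p})$ cubes near the boundary, which gives the third. ∎

For $R=\prod_j(a_j,b_j]$, let $\mu_R=\bigotimes_j(\delta_{b_j}-\delta_{a_j})$, with $\delta_{\pm\infty}=0$. Extend this linearly to step functions $g=\sum_k\gamma_k\mathbb 1_{\mathcal R_k}$. Then $\mu_g=(-1)^p\partial_1\cdots\partial_pg$. It has at most $2^pK$ atoms and total variation at most $Cn\|g\|_\infty$.

**Lemma A.3.** *Let $R_v$ have depth at least $L$. The jump of $g$ across $v$ is bounded by the mass of $|\mu_g|$ on the corners that contain $v$ and whose other names are descendants of $v$ or pivot names of $R_v$.*

*Proof.* The jump is a step function of $p-1$ variables, supported on the face created by $v$. Its mixed derivative is, up to sign, the restriction of $\mu_g$ to the hyperplane of $v$. Integrate this derivative over the orthant that starts at a point of the face and points toward the pivot. This orthant misses the other sides of $R_v$. ∎

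Call a name *$\tau$-active* if it belongs to a corner where $|\mu_g|\ge\tau$.

**Lemma A.4.** *If at most $k$ names are $\tau$-active, there is a combination $g'$ of at most $C_0(k+1)$ cell indicators with $\|g'\|_\infty\le\|g\|_\infty$ and $\|g-g'\|_\infty\le2^pK^2\tau$. Here $C_0$ depends only on $L$.*

*Proof.* Take the active splits and the splits of depth less than $L$, and close this set under lowest common ancestors. The resulting set $U$ has at most $2(k+2^L)$ elements. It divides space into $2|U|$ regions $R$ or $R\setminus R'$. Here $R$ is a child of a split in $U$, and $R'$ is the cell of the highest split of $U$ within $R$, if there is one.

The interior of $R\setminus R'$ is connected if $R$ and $R'$ differ in at least two directions. Otherwise (A3) makes it a union of fewer than $L$ cells, which we treat as separate regions.

Adjacent leaves of one region are separated by a split outside $U$. By Lemma A.3, their weights differ by at most $2^pK\tau$. Replace $g$ on each region by one of its values there. ∎

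A family of cells is *sibling-free* if it contains no two siblings. Any family can be made so without changing its span or increasing its size, by repeatedly replacing one of two siblings by their parent. In a sibling-free family,
$$\text{the pivot of }R\text{ is a corner only of }R\text{ and of strictly deeper cells.}\tag{3}$$
This holds because the pivot contains the split that created $R$.

## B A rank estimate

### B.1 Statement

A *system of size $\ell$* consists of a sibling-free family $S$ of at most $\ell$ cells and a set $I$ of names, each of which is a side of between $1$ and $D$ cells of $S$.

Consider formal arrays $\lambda=(\lambda_z,\lambda_{z,j})$, indexed by corners $z$ and variables $j$, with Euclidean norm $|\lambda|$. They act on $\mathcal P_M$ by
$$(\Phi_t\lambda)(F)=\sum_z\lambda_z\,(wF)(z(t))+\sum_{z,j}\lambda_{z,j}\,\partial_j(wF)(z(t)).$$
We regard $\mu_R$ as an array with no entries $(z,j)$. For a name $v$ of variable $j$, the array $\partial_v\mu$ has entry $\mu_z$ at $(z,j)$ when $z_j=v$, and is zero elsewhere. Thus $\Phi_t\partial_v\mu$ is the derivative of $\Phi_t\mu$ in $t_v$. Set
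$$E=\operatorname{span}\{\mu_R,\ \partial_v\mu_R:\ R\in S,\ v\in I\}.$$
Then $\dim E\le\min(\ell+D|I|,(1+2p)\ell)$, and $\Phi_t:E\to\mathcal P_M^*$ has norm at most $n^C$ for $M\le2m$.

**Lemma B.1.** *Fix $\epsilon,\delta,D>0$. There is $C_*$ such that the following holds w.h.p. for all admissible trees, all systems of size $\ell\in[\log n,K]$, and all $M\in[\ell^{1/p},2m]$ with $\dim E+\epsilon M^p\le\dim\mathcal P_M$.*

*(a) At the true values $t$, at most $\delta\ell$ singular values of $\Phi_t$ are below $n^{-C_*M}$.*

*(b) For any fixed $\delta_0,\xi>0$, the level $n^{-C_*M}$ can be replaced by $n^{-\xi M}$ when $\ell\ge\delta_0K$.*

### B.2 Proof

**Step 1: separation into blocks.** Fix a large even integer $b$. Repeatedly detach from the tree a minimal subtree containing at least $b/2$ of the sides of $S$. This takes at most $4p\ell/b$ cuts, and each piece contains at most $b$ of these names. *Freeze* the sides of the cell at the root of each detached subtree. In case (b), also freeze the splits of large cells. The frozen set $Z$ has size at most $8p^2\ell/b+o(\ell)$.

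Link two unfrozen sides of $S$ if they bound a common cell of $S$, and call the connected components *blocks* $B_i$. Two linked names lie on one branch. If a cut separated them, the upper one would be a side of the cell at that cut, hence frozen. So $|B_i|\le b$. In case (b), each block lies in one maximal small cell and inherits its cube.

Call a cell *lost* if its depth is less than $L$ or one of its last $L$ splits is frozen. Discard $\mu_R$ if $R$ is lost. Discard all $\partial_v\mu_R$ if $v$ is frozen, if $R_v$ is lost, or if $v$ is a side of $R_{v'}$ for a frozen $v'$. This discards at most $C(|Z|+1)$ nonzero generators, with $C$ independent of $b$. Choose $b$ so that this is at most $\delta\ell$.

Each remaining nonzero generator involves exactly one block, besides frozen names. Let $E_i$ be the span of those involving $B_i$. There are at most $b(1+D)$ of them. We ignore blocks with $E_i=0$. Let $\lambda^{B_i}$ keep only the entries of $\lambda$ at corners whose names all lie in $B_i$. We claim that
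$$|\lambda|\le C|\lambda^{B_i}|\qquad(\lambda\in E_i).\tag{4}$$

The generators form a matrix of bounded size with entries $0,\pm1$, so it suffices to prove injectivity. For combinations of the $\mu_R$, apply (3) to a deepest cell with nonzero coefficient.

For each $v$, combinations of the $\partial_v\mu_R$ occupy their own entries. Let $v'$ be a descendant of $v$ that bounds a common cell with $v$. Then $v$ is a side of $R_{v'}$, so $v'$ is not frozen. The pivot names of $R_v$ are not frozen either. By Lemma A.3, if the entries at corners with all names in $B_i$ vanish, then the jump across $v$ vanishes, and so do all entries. This proves (4).

It follows that the sum of the $E_i$ is direct, and its codimension in $E$ is at most $\delta\ell$.

**Step 2: revealing one block.** Fix the configuration and the frozen values. Let the other values be independent and uniform, and reveal them block by block. Stop when fewer than $\delta'\ell$ blocks remain, where $\delta'=\delta/(b(1+D))$.

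Let $W\subset\mathcal P_M$ be the common kernel of the spaces $\Phi_tE_i$ of the blocks already revealed. Then $\dim W\ge\epsilon M^p$.

In case (a), take any remaining block as the only *candidate*. In case (b), take one candidate in each cube that still has a block. By Lemma A.2, these cubes have total volume at least a positive constant independent of $h$.

Let $W'$ consist of the $F\in W$ that vanish, with their gradient, on the hyperplanes of all frozen names involved in the candidates' spaces $E_i$. This costs $O(h^{-p}M^{p-1})$ conditions, so $\dim W'\ge\epsilon M^p/2$.

For a candidate with $b_j$ names of variable $j$, put $\mathcal A=\prod_j\{0,\dots,2b_j-1\}$. Lemma B.2 below gives unit polynomials $F_k\in W'$ whose Wronskian $\omega_{\mathcal A}=\det(\partial^\alpha F_k)_{\alpha\in\mathcal A,\,k}$ has supremum at least $e^{-CM}$. Choose a candidate $B_i$ and a point $\mathbf x^*\in[0,1]^p$ with $|\omega_{\mathcal A}(\mathbf x^*)|\ge e^{-CM}$. In case (b), we can take $\mathbf x^*$ in the cube of $B_i$. This follows from the Remez inequality, applied to each of the boundedly many possible sets $\mathcal A$.

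List each value of $B_i$ twice. In the Wronskian, replace $\partial^\alpha$ by the tensor divided difference on the first $\alpha_j+1$ listed values of each variable $j$. This gives a polynomial $\Delta$ in the values of $B_i$, bounded by $e^{CM}$ on fixed complex balls. At the point $t^*$ where all values of variable $j$ equal $x_j^*$, it equals $\omega_{\mathcal A}(\mathbf x^*)/\prod_{\alpha}\alpha!$.

Set $\rho=\sqrt b$ in case (a) and $\rho=2h\sqrt b$ in case (b). Values arising from an admissible tree with this configuration are separated and lie within $\rho$ of $t^*$, so we disregard all others. Apply Lemma B.3 with $\rho_0=8\sqrt b$ and $\tau=n^{-A'}$. Outside a *failure* event of conditional probability at most $CM\tau$,
$$|\Delta|\ge e^{-CM}\tau^r,\qquad r\le CM\ \text{ in (a)},\qquad r\le\frac{CM}{\log(2/h)}\ \text{ in (b)}.$$

By separation and Cramer's rule, we can then prescribe $wF$ and its gradient on the grid of $B_i$. The solution $F\in W'$ has norm at most $e^{CM}n^C\tau^{-r}$ times that of the data. Prescribe the data $\lambda^{B_i}$. The other corners contribute nothing, because $F\in W'$. With (4), we obtain
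$$\|(\Phi_t\lambda)|_W\|\ge\theta|\lambda|\quad(\lambda\in E_i),\qquad\theta=e^{-CM}n^{-C}\tau^r.\tag{5}$$

**Step 3: counting singular values.** The probability of at least $\delta'\ell$ failures is at most $2^{2p\ell}(CM\tau)^{\delta'\ell}$. This is negligible for a large $A'$ independent of $h$.

Otherwise, the sum $E'$ of the $E_i$ over the successful blocks has codimension at most $3\delta\ell$. Restricting to $W$ amounts to projecting orthogonally to the earlier images. So (5), Gram–Schmidt and Hadamard's inequality show that the singular values of $\Phi_t|_{E'}$ have product at least $\theta^{\dim E'}$.

Each of them is at most $n^C\le1/\theta$. Hence at most $\delta\ell$ are below $\theta^{2(1+2p)/\delta}$. Replacing $\delta$ by $\delta/4$ proves (a). Choosing $h$ small proves (b). ∎

### B.3 Technical lemmas

**Lemma B.2.** *Fix a finite $\mathcal A\subset\mathbb N^p$ and $\epsilon>0$. For large $M$, every subspace $W\subset\mathcal P_M$ of dimension at least $\epsilon M^p$ contains unit polynomials $F_1,\dots,F_{|\mathcal A|}$ with $\|\det(\partial^\alpha F_k)\|_\infty\ge e^{-CM}$.*

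*Proof.* Use induction on $|\mathcal A|$, the empty determinant being $1$. Let $\alpha$ be the last index in graded lexicographic order. Adjoining a polynomial $F$ to those chosen for $\mathcal A\setminus\{\alpha\}$ gives the determinant
$$\mathcal DF=\omega\,\partial^\alpha F+\sum_{\beta\prec\alpha}\omega_\beta\,\partial^\beta F .$$
The coefficients have degree at most $CM$ and supremum at most $e^{CM}$, and $\|\omega\|_\infty\ge e^{-CM}$.

Fix a large integer $k$ and put $N=\lceil(M+1)/k\rceil$. By Remez and averaging over shifts, there is a grid of spacing $1/N$, with $N^p$ points in $[0,1]^p$, on which $|\omega|\ge e^{-CM}$ except at no more than $\epsilon N^p/4$ *bad* points.

At bad points, impose $\partial^\beta F=0$ for $\beta\in\{0,\dots,k-1\}^p$. At the other points, impose $\partial^\beta F=0$ whenever $|\beta|\le pk$ and $\beta_j<\alpha_j$ for some $j$. The number of conditions is at most
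$$\epsilon(Nk)^p/4+|\alpha|N^p(pk+1)^{p-1}<\epsilon M^p$$
for large $k$ and $M$. So some unit $F\in W$ satisfies them.

At a good point, every other derivative of order at most $pk$ has the form $\partial^{\alpha+\beta}F$. Now $\partial^\beta\mathcal DF$ equals $\omega\,\partial^{\alpha+\beta}F$ plus terms involving earlier derivatives of $F$. Induction along the order bounds all these derivatives by $e^{CM}\|\mathcal DF\|_\infty$.

Tensor Hermite interpolation of multiplicity $k$ on the grid reproduces $F$, and its basis is bounded by $e^{CM}$. Indeed, in one variable the Lagrange polynomials $l_i$ are at most $(2e)^N$. The Hermite basis consists of $l_i^k$ times the Taylor polynomials of degree $k-1$, at $x_i$, of $(x-x_i)^jl_i^{-k}/j!$. Therefore $1=\|F\|\le e^{CM}\|\mathcal DF\|_\infty$. ∎

The next lemma is a standard estimate of Cartan type.

**Lemma B.3.** *Let $\Delta$ be entire on $\mathbb C^k$ and $t^*$ real. Suppose that $|\Delta(t^*)|\ge e^{-\Lambda}$ and that $|\Delta|\le e^\Lambda$ within distance $\rho_0$ of $t^*$. Let $\rho\le\rho_0/8$, $0<\tau<1$ and $r=2\Lambda/\log(\rho_0/2\rho)$. Then $|\Delta|\ge e^{-5\Lambda}\tau^r$ on the real ball $B(t^*,\rho)$, outside a fraction at most $6kr\tau$ of it.*

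*Proof.* Restrict $\Delta$ to the complexification of a real line through $t^*$. By Jensen's formula it has at most $r$ zeros in $|z|<2\rho$. Divide by their Blaschke product for this disc. By Harnack's inequality, the quotient has modulus at least $e^{-5\Lambda}$ on $|z|\le\rho$. There, the factor of a zero $\zeta$ has modulus at least $|z-\zeta|/3\rho$. Remove the intervals $|z-\zeta|<3\rho\tau$ and integrate in polar coordinates. ∎

## C Proof of Proposition 1

### C.1 From predictions to moments

Write $T_g$ for the predictor with step function $g$, and put $\mathbf x\cdot\mathbf u=\sum_jx_ju_j/\sigma_j^2$. Then $w(\mathbf u-\mathbf x)=w(\mathbf u)w(\mathbf x)e^{\mathbf x\cdot\mathbf u}$.

For $J\subset\{1,\dots,p\}$, differentiate $T_g$ once in each variable of $J$ and set the other variables to zero. The result is $wH_J$, where
$$H_J(\mathbf x)=\int e^{\mathbf x\cdot\mathbf u}\,d\nu_J(\mathbf u).$$
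The measure $\nu_J$ lives on $[0,1]^J$, is linear in $g$, and has total variation at most $Cn\|g\|_\infty$. When $J$ is the full set, $\nu_J=\pm c_\sigma w\mu_g$. The fundamental theorem of calculus gives
$$T_g(\mathbf x)=\sum_J\int_{[0,\mathbf x_J]}wH_J.\tag{6}$$

The Taylor polynomial $q_J$ of $H_J$ of degree $d$ satisfies
$$\|H_J-q_J\|_\infty\le\frac{C^dn\|g\|_\infty}{d!},\qquad\|q_J\|_\infty\le C^d\Big(\|T_g\|_\infty+\frac{n\|g\|_\infty}{d!}\Big).\tag{7}$$
The first bound is immediate. For the second, note that $|T_g(\mathbf x)|\le\|g\|_\infty e^{C|\mathbf x|^2}$ on $\mathbb C^p$. By Cauchy's estimates, the Taylor polynomial of $T_g$ of degree $2d$ approximates it, with its derivatives up to order $p$, within $C^d\|g\|_\infty/d!$. Apply Markov's inequality to this polynomial.

The coefficients of $q_J$ are normalized moments of $\nu_J$. So for $M\le d$,
$$\|\Phi_t\mu_g\|_{\mathcal P_M^*}\le C^dM!\,\big(\|T_g\|_\infty+n\|g\|_\infty/d!\big).\tag{8}$$

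We also need a crude bound. If $g$ is a step function on a product grid with $k=O(\log n)$ separated thresholds, then
$$\|g\|_\infty\le e^{C\log^3n}\|T_g\|_\infty.\tag{9}$$
In one variable, use (8) with $M=k$ and $d=\log^3n$, and test against the Lagrange polynomials, which are at most $n^{5k}$. This bounds the total variation of $g$ by $e^{C\log^3n}\|T_g\|_\infty+o(1)\|g\|_\infty$. Since $\|g\|_\infty$ is at most $\|T_g\|_\infty$ plus this variation, (9) follows. For general $p$, apply the result in each variable in turn.

### C.2 Small moments force few active names

Fix $\epsilon,\kappa\in(0,1)$ and set
$$M(\ell)=(1+\epsilon)(p!\ell)^{1/p},\quad D=4p/\kappa,\quad\epsilon_1=\min(\kappa/3,\epsilon/2D),\quad\delta=\epsilon_1/16.$$
A system of size $\ell$ with $|I|=\lceil\epsilon_1\ell\rceil$ has $\dim E\le(1+\epsilon)\ell$, while $\dim\mathcal P_{M(\ell)}\ge(1+2\epsilon)\ell$. So Lemma B.1 applies. Let $\theta$ be the level in whichever of its parts is used. It is smaller than every power of $1/n$.

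**Lemma C.1.** *For each $\ell\in[\log n,K]$, fix $\eta\le\theta^{10}$. W.h.p., for all $\ell$ and all admissible trees, every combination $g$ of at most $\ell$ cell indicators with $\|g\|_\infty\le1$ and $\|\Phi_t\mu_g\|_{\mathcal P_{M(\ell)}^*}\le\eta$ has fewer than $\kappa\ell$ names that are $\eta^{1/10}$-active.*

*Proof.* Suppose that $g$ violates the claim, and represent it on a sibling-free family $S$. Fewer than $\kappa\ell/2$ names are sides of more than $D$ cells of $S$. So there is a system $(S,I)$ in which $I$ consists of $\lceil\epsilon_1\ell\rceil$ active names.

Fix this system. Let $\mathcal B$ be the set of $t$ with the following two properties:

- $\Phi_t$ has at most $\delta\ell$ singular values below $\theta$;
- some $\mu\in\operatorname{span}\{\mu_R:R\in S\}$ has $|\mu|\le n^2$ and $\|\Phi_t\mu\|\le\eta$, and every $v\in I$ is $\eta^{1/10}$-active for $\mu$.

By Lemma B.1, it suffices to show that $\mathcal B$ is negligible.

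Fix the values outside $I$, and tile $[0,1]^I$ by boxes of side between $\sqrt\eta/2$ and $\sqrt\eta$. In a box meeting $\mathcal B$, choose $t^0\in\mathcal B$. For any $t\in\mathcal B$ in that box, with witness $\mu$, put
$$\lambda=\mu+\sum_{v\in I}(t_v-t_v^0)\,\partial_v\mu\in E.$$
Taylor's formula gives $\|\Phi_{t^0}\lambda\|\le n^C\eta$. So $\lambda$ is within $n^C\eta/\theta$ of the span of the singular vectors of $\Phi_{t^0}$ below $\theta$, a space of dimension at most $\delta\ell$. Since $|\lambda|\le n^C$, it is within $\eta^{0.88}$ of a point $\lambda^*$ of a fixed net of size at most $\eta^{-2\delta\ell}$.

Let $v\in I$ have variable $j$. Among corners containing $v$, let $z$ maximize $|\lambda_z^*|$. Then
$$|\lambda_z^*|\ge\eta^{1/10}/2,\qquad|\lambda_{z,j}^*-(t_v-t_v^0)\lambda_z^*|\le2\eta^{0.88}.$$
Thus $\lambda^*$ confines each $t_v$ to a fraction at most $\eta^{1/4}$ of its range in the box. The fraction of the box occupied by $\mathcal B$ is at most $\eta^{|I|/4-2\delta\ell}\le\eta^{\epsilon_1\ell/8}$, which is negligible. ∎

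### C.3 Descent

Suppose that $\|g\|_\infty=1$ and $\|T_g\|_\infty\le m^{-(1+3\epsilon)m}$. Put
$$\ell_k=40^{-pk}K,\qquad\eta_k=m^{-\epsilon m/20^k}.$$
By (8) with $d=(1+3\epsilon)m$, we have $\|\Phi_t\mu_g\|_{\mathcal P_{M(K)}^*}\le\eta_0$. Starting from $g_0=g$, we construct combinations $g_k$ of at most $\ell_k$ cell indicators with
$$\|g_k\|_\infty\le1,\qquad\|g_k-g\|_\infty\le\eta_k,\qquad\|\Phi_t\mu_{g_k}\|_{\mathcal P_{M(K)}^*}\le\eta_k.$$
We stop at the first $k$ with $\ell_k<\log n$. Throughout, $40^k\le m$, so $20^k\le m^{5/6}$ and $\eta_k\le\exp(-m^{1/6})$.

Take $\kappa=40^{-p}/2C_0$. Since $M(\ell_k)\le2m\,40^{-k}$ and $m\ge n^{a/p}$,
$$\eta_k\le n^{-2^k\epsilon aM(\ell_k)/2p}.$$
For $k$ at least a constant $k_0$, the condition $\eta_k\le\theta^{10}$ therefore holds with part (a) of Lemma B.1. For $k<k_0$, it holds with part (b), taking $\delta_0=40^{-pk_0}$ and $\xi=\epsilon a/20p$.

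Lemmas C.1 and A.4 then give $g_{k+1}$ with at most $C_0(\kappa\ell_k+1)\le\ell_{k+1}$ cells and $\|g_{k+1}-g_k\|_\infty\le n^C\eta_k^{1/10}$. The three bounds persist, because $\eta_k+n^C\eta_k^{1/10}\le\eta_{k+1}$.

The final $g_k$ has $O(\log n)$ thresholds, $\|g_k\|_\infty\ge1/2$ and $\|T_{g_k}\|_\infty\le2\exp(-m^{1/6})$. This contradicts (9). Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎

## D Proof of Proposition 2

Let $M=(1-\epsilon)m$ and $N=\dim\mathcal P_M\le(1-\epsilon)K$.

**Step 1: reserving leaves.** At most $4pK/D$ names are sides of more than $D$ cells of the tree. For a large constant $D$, Lemma A.2 therefore leaves at least $K/2$ bounded leaves of depth at least $L$ whose pivots avoid these names.

Say that two such leaves conflict if a pivot name of one is a side of the other. Each conflicts with boundedly many others. So, for a small constant $\epsilon_1$, we can *reserve* $u=\epsilon_1K$ leaves with no conflict and with $pDu\le\epsilon K/2$.

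By Lemma A.2, at least $N$ of the $K-1$ left children are bounded, have depth at least $L$, and have no reserved pivot name as a side. Let $S$ consist of $N-\delta K\ge N/2$ of them, for a small constant $\delta\le\epsilon_1/24$.

**Step 2: most directions.** Consider the quadratic form $G_0(q)=\sum_{R\in S}(\int_Rqw)^2$ on $\mathcal P_M$. For $F\in\mathcal P_{M-p}$, the polynomial $q=w^{-1}\partial_1\cdots\partial_p(wF)$ lies in $\mathcal P_M$ and satisfies
$$\|q\|\le n^C\|F\|,\qquad\int_Rqw=(\Phi_t\mu_R)(F).$$
By (3), the $\mu_R$ are independent integer vectors. The singular values of their matrix thus have product at least $1$, and each is at most $n^C$. So at most $\delta K$ of them are below $n^{-C/\delta}$.

Combine this with Lemma B.1(b), taking $I=\emptyset$. For any fixed $\xi>0$, w.h.p., $G_0$ has at most $3\delta K$ eigenvalues below $\theta:=n^{-\xi m}$.

**Step 3: the remaining directions.** Fix values for all names except the reserved pivots. This determines $G_0$, which we may assume has the property just stated. Let the pivots be independent and uniform. Starting from $G=G_0$, we reveal $u/2$ of them, each time adding $(\int_Rqw)^2$ to $G$. Integrals are oriented when necessary.

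At each step, let $q$ be a unit eigenvector for the least eigenvalue of $G$. By Lemma A.2, the cubes of the remaining reserved leaves have total volume bounded below independently of $h$. By Remez, the cube of some remaining leaf $R$ contains a point $\mathbf x^*$ with $|q(\mathbf x^*)|\ge e^{-Cm}$.

As a function of the pivot of $R$, the integral $\Delta=\int_Rqw$ is entire and at most $e^{Cm}$ on fixed complex balls. Its mixed derivative is $\pm qw$. Take its alternating sum over the corners of a box of side $e^{-C'm}$ at $\mathbf x^*$, with $C'$ large. This shows that $|\Delta|\ge e^{-C''m}$ at one of those corners.

A true pivot lies within $3h\sqrt p$ of that corner, and we disregard other values. Apply Lemma B.3 with $\tau=n^{-A'}$, taking $A'$ large and then $h$ small. It gives $\Delta^2\ge\theta$, except with conditional probability at most $Cm\tau$. Outside a negligible set, at least $u/4$ steps succeed.

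Put $\eta=m^{-\epsilon m}$ and suppose that the final least eigenvalue is at most $\eta$. Then this was so at every step. Each success multiplied $\det(G+\eta\,\mathrm{Id})$ by at least $\theta/2\eta$, and no step decreased it. The initial determinant is at least $\theta^K\eta^{3\delta K}$, and the final one is at most $n^{CK}$. Hence
$$(\theta/2\eta)^{u/4}\le n^{CK}\theta^{-K}\eta^{-3\delta K},\qquad\text{and so}\qquad\eta^{-\epsilon_1/8}\le n^C\theta^{-2}.$$
This is false for small $\xi$, since $m\ge n^{a/p}$.

Therefore $G(q)\ge m^{-\epsilon m}\|q\|^2$ for all $q\in\mathcal P_M$. Every cell used in $G$ is a union of at most $K$ bounded leaves, and $\|q\|_\infty\le n^C\|q\|$. The proposition follows. ∎

## E Proofs of Theorem 1 and its corollaries

### E.1 Theorem 1

It suffices to prove the result with $4\epsilon$ in place of $\epsilon$. The Taylor polynomials of degree $\epsilon m$ of $w$ and $1/w$ have error $m^{-\epsilon m/2+o(m)}$ on $[0,1]^p$.

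*Part (ii).* Let $\|T_g\|_\infty=1$, so that $\|g\|_\infty\le m^{(1+\epsilon)m}$ by Proposition 1. With $d=(1+2\epsilon)m$, (7) gives $\|H_J-q_J\|_\infty\le m^{-\epsilon m+o(m)}$ and $\|q_J\|_\infty\le C^m$. In (6), replace $H_J$ and $w$ by their Taylor polynomials. The result lies in $\mathcal P_{(1+4\epsilon)m}$ and is within $m^{-\epsilon m/3}$ of $T_g$.

*Part (i).* Let $q\in\mathcal P_{(1-4\epsilon)m}$ with $\|q\|_\infty=1$. By Hahn–Banach, it suffices to bound $\int q\,d\nu$ for measures $\nu$ on $[0,1]^p$ of total variation $1$ that annihilate $\mathcal V_{\mathcal T}$.

Put $H(\mathbf u)=\int e^{\mathbf x\cdot\mathbf u}w(\mathbf x)\,d\nu(\mathbf x)$. Then $\int_{\mathcal R_k}Hw=0$ for every leaf. Bounded leaves lie in $[0,1]^p$, where $H$ is within $C^M/M!$ of its Taylor polynomial of degree $M=(1-\epsilon)m$. By Proposition 2, this polynomial is at most $m^{\epsilon m}C^M/M!$. Reading off its coefficients gives
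$$\Big|\int\mathbf x^\alpha w\,d\nu\Big|\le m^{-\epsilon m+o(m)}\qquad\text{for }|\alpha|\le(1-3\epsilon)m.$$
Write $q=w\cdot(q/w)$ and replace $1/w$ by its Taylor polynomial. The resulting polynomial factor has degree at most $(1-3\epsilon)m$, and its coefficients have absolute sum at most $C^m$. Thus $|\int q\,d\nu|\le m^{-\epsilon m/3}$. ∎

### E.2 Corollary 1

By Remez, for every $q\in\mathcal P_{2m}$ the set $\{|q|<e^{-Cm}\|q\|_\infty\}$ has probability at most $1/4$. These sets have VC dimension $O(K)=o(n)$, so w.h.p. each holds at most half the sample. Together with Theorem 1(ii), this gives
$$\|F\|_\infty\le e^{Cm}\|F\|_n\qquad\text{for all }F\in\mathcal P_{2m}\cup\mathcal V_{\mathcal T}.\tag{10}$$

Let $\Pi_{\mathcal T}$, $\Pi$ and $\Pi_\pm$ be the empirical projections onto $\mathcal V_{\mathcal T}$, $\mathcal P_m$ and $\mathcal P_{(1\pm\epsilon)m}$. By Theorem 1 and (10), both $(\mathrm{Id}-\Pi_{\mathcal T})\Pi_-$ and $\Pi_{\mathcal T}(\mathrm{Id}-\Pi_+)$ have norm at most $m^{-cm/2}$. Split the response vector $\mathbf y$ along $\Pi_-$, $\Pi_+-\Pi_-$ and $\mathrm{Id}-\Pi_+$. Since $\|\Pi_{\mathcal T}-\Pi\|\le1$,
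$$\|\hat T_{\mathcal T}-\hat q\|_n\le\|(\Pi_+-\Pi_-)\mathbf y\|_n+2m^{-cm/2}\|\mathbf y\|_n.$$
The right side does not depend on the tree. The expected square of its first term is at most
$$C_X\inf_{q\in\mathcal P_{(1-\epsilon)m}}\|f-q\|^2+C\epsilon K/n,$$
with $C$ independent of $\epsilon$. The infimum is $o(m^{-2s})$, by Jackson's inequality and the density of smooth functions in $H^s$. Letting $\epsilon\to0$ proves (1).

The bound (1) passes to convex combinations. Moreover, $\|\hat q-f\|_n^2$ is the sum of an $o_P(m^{-2s})$ term and $\tilde\sigma^2/n$ times a $\chi^2$ variable with $\dim\mathcal P_m\sim K$ degrees of freedom. This proves (2).

For the last claim we use [9, Theorem 1]: if an $L^2(\mathbb P_{\mathbf X})$-orthonormal basis $(e_j)$ satisfies $\sup_{\mathbf x}\sum_je_j(\mathbf x)^2=o(n/\log n)$, then w.h.p. $\|q\|_{L^2(\mathbb P_{\mathbf X})}^2\le2\|q\|_n^2$ on its span. For $\mathcal P_{2m}$ and a density bounded below, comparison with tensor Legendre polynomials bounds this supremum by $Cm^{2p}=O(K^2)$. Finally, by Theorem 1(ii) and (10), $\hat T_{\mathcal T}-\hat q$ is uniformly within $m^{-cm/2}\|\mathbf y\|_n$ of $\mathcal P_{2m}$. ∎

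### E.3 Corollary 2

We have $|\mathbf P\boldsymbol\gamma|=\sqrt n\,\|T_g\|_n$. Proposition 1 and (10) give $|\mathbf P\boldsymbol\gamma|\ge m^{-(1+\epsilon)m-o(m)}|\boldsymbol\gamma|$, and hence invertibility.

Conversely, take $d=(1-\epsilon)m$. Requiring $q_J=0$ for every $J$ imposes $((1-\epsilon)^p+o(1))K<K$ linear conditions on $\boldsymbol\gamma$. For a nonzero solution, (6) and (7) give $|\mathbf P\boldsymbol\gamma|\le m^{-(1-\epsilon)m+o(m)}|\boldsymbol\gamma|$. Since $\epsilon$ is arbitrary, the result follows. ∎
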